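# Spectral Statistics of Sample Block Correlation Matrices without Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample block correlation matrix is used to test whether $k$ sub-vectors of a $p$-dimensional population are independent. Bao, Hu, Xu and Zhang proved a CLT for its linear spectral statistics under three restrictions: each sub-vector is a linear image of independent variables with $4+\delta$ moments, $p$ is comparable to the sample size $N$, and the test function is analytic. We prove this CLT for smooth test functions, with no structural or moment assumption on the sub-vectors. Our hypothesis is a bound on the spread of the leverage scores, which can be computed from the data, and the order of this bound is optimal. For the matrix centered at the sample mean, $p/N$ may diverge at any rate. In the independent component model, the theorem lowers the moment assumption to the sharp condition $x^3\mathbb P(|\xi|>x)\to0$, for blocks of any size up to $(1-c)N$. The proof uses only the invariance of the null hypothesis under permutations of the observations within each block.

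## 1. Introduction and main results

### 1.1. Main problem and matrix model

Let $\mathbf y$ be a random vector in $\mathbb R^p$, split into $k\ge2$ sub-vectors $\mathbf y_1,\dots,\mathbf y_k$ of dimensions $p_1,\dots,p_k$. From $N$ independent copies of $\mathbf y$, one wishes to test
$$\mathbf H_0:\quad \mathbf y_1,\dots,\mathbf y_k\text{ are independent}.$$
We work under $\mathbf H_0$ throughout. The number $k$, the dimensions and the law of $\mathbf y$ may all depend on $N$.

For high-dimensional Gaussian populations, CLTs were obtained for Wilks' statistic in [14] and for Schott's statistic in [2]. Dörnemann [9] treated Wilks' statistic for non-Gaussian data. The general result is due to Bao, Hu, Xu and Zhang [3, Theorems 1.11, 1.18 and 1.20]. It covers analytic linear spectral statistics (LSS) when $p\asymp N$ and each $\mathbf y_t$ is an affine image of $p_t$ independent variables, which have either all moments or continuous laws with $4+\delta$ moments.

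The subsequent improvements that we know of concern scalar blocks, $p_t=1$. For i.i.d. entries with regularly varying tails, Li, Pan, Xie and Zhou [15] showed that the universal CLT holds exactly when $x^3\mathbb P(|\xi|>x)\to0$. Jiang, Zhu and Li [13] allowed $p/N\to\infty$. Schott's statistic under heavier tails is studied in [7, 11].

The hypothesis $\mathbf H_0$ says nothing about the dependence inside a block, so an independent component structure is a substantial extra assumption. Our aim is to remove it, together with the restrictions on the dimension and the test function.

**Definition 1.1.** Let $Y_t$ be the $p_t\times N$ data matrix of block $t$, and let $\mathbf 1\in\mathbb R^N$ be the all-one vector.

- *Case U (unknown mean).* Put $\mathbb V=\mathbf 1^\perp$ and $n=N-1$. Let $P_t$ be the orthogonal projection onto the row space of $Y_t(I-\mathbf 1\mathbf 1^\top/N)$.
- *Case K (known mean zero).* Put $\mathbb V=\mathbb R^N$ and $n=N$. Let $P_t$ be the orthogonal projection onto the row space of $Y_t$.

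The sample block correlation matrix has the same nonzero eigenvalues as $H=\sum_tP_t$. We regard all matrices as operators on $\mathbb V$, and we take traces there. Set $y_t=p_t/n$, $y=p/n$ and
$$\gamma=(1\vee y)^{-1/2},\qquad Z_t=\gamma(P_t-y_t),\qquad \mathcal H=\sum_tZ_t=\gamma(H-y).$$
With $\mathbf e_i$ the standard basis of $\mathbb R^N$, the *leverage scores* and their total spread are
$$h_{ti}=\mathbf e_i^\top P_t\mathbf e_i,\qquad \Delta_t=\sum_{i=1}^N\Big(h_{ti}-\frac{p_t}N\Big)^2,\qquad \Delta=\sum_{t=1}^k\Delta_t.$$

### 1.2. Free additive convolution

We have $\operatorname{Tr}Z_t=0$ and
$$Z_t^2=\theta_tZ_t+v_t,\qquad \theta_t=\gamma(1-2y_t),\qquad v_t=\gamma^2y_t(1-y_t).\tag{1.1}$$
Note that $\sum_tv_t\le1$ and $\gamma^2k\le\gamma^2p\le N$.

Let $\mu_t$ be the spectral distribution of $Z_t$, and let $\mu_\boxplus=\mu_1\boxplus\dots\boxplus\mu_k$. Voiculescu's inequality [20] bounds the norm of a sum of free centered variables by the largest norm plus twice the total standard deviation. Hence
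$$\operatorname{supp}\mu_\boxplus\subset[-L_N,L_N],\qquad L_N=\gamma(1+2\sqrt y)\le3.$$

Write $m(z)=\int(x-z)^{-1}d\mu_\boxplus(x)$ and $F=-1/m$. The corresponding function for $\mu_t$ is $F_t(\omega)=\omega+v_t/(\theta_t-\omega)$. By subordination (see [3, Proposition 1.5]), there are analytic functions $\omega_t$ on $\mathbb C^+$ with $\operatorname{Im}\omega_t\ge\operatorname{Im}z$, $F_t(\omega_t)=F$ and $\sum_t\omega_t-z=(k-1)F$. We extend them to $\mathbb C^-$ by conjugation. With $b_t=1/(\theta_t-\omega_t)$, these equations read
$$F=\omega_t+v_tb_t=z+\sum_sv_sb_s.\tag{1.2}$$

Put $\kappa_t(z,w)=v_tb_t(z)b_t(w)$ and
$$\Gamma(z,w)=\sum_{\ell\ge2}\frac1\ell\sum_{t_1\ne t_2\ne\dots\ne t_\ell\ne t_1}\kappa_{t_1}\cdots\kappa_{t_\ell}.\tag{1.3}$$
Here only cyclically adjacent indices are required to differ. The series converges for all nonreal $z,w$, by Lemma 2.3.

Fix an even smooth cutoff $\chi$ that equals $1$ on $[-4,4]$ and is supported in $[-5,5]$. For real $f\in C^{\ell_0}(\mathbb R)$, define
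$$\tilde f(x+\mathrm i\eta)=\chi(\eta)\sum_{l<\ell_0}(\chi f)^{(l)}(x)\frac{(\mathrm i\eta)^l}{l!},\qquad \nu_f(dz)=\frac1\pi\bar\partial\tilde f(z)\,d^2z.$$
The Helffer–Sjöstrand formula gives $(\chi f)(x)=\int(x-z)^{-1}\nu_f(dz)$, and the density of $\nu_f$ is $O(|\operatorname{Im}z|^{\ell_0-1})$. Set
$$a_f=\frac12\int\frac{d}{dz}\Gamma(z,z)\,\nu_f(dz),\qquad \sigma_f^2=2\iint\partial_z\partial_w\Gamma(z,w)\,\nu_f(dz)\nu_f(dw).\tag{1.4}$$

### 1.3. Main results

**Assumption 1.2 (Dimensions).** We have $1\le p_t<n$, and with probability tending to one, $\operatorname{rank}P_t=p_t$ for all $t$. In Case K, also $y=O(1)$.

**Assumption 1.3 (Leverage scores).** We have
$$\frac{\Delta}{(1\vee y)\sqrt N}\longrightarrow0\quad\text{in probability}.\tag{1.5}$$
In Case K, the variables $\delta_t=N^{-1}\mathbf 1^\top P_t\mathbf 1-y_t$ also satisfy $\sum_t(|\mathbb E\delta_t|+\operatorname{Var}\delta_t)\to0$.

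The last condition plays the role of the zero mean, since no moment is assumed to exist.

**Theorem 1.4.** *There is an absolute constant $\ell_0$ with the following property. Let Assumptions 1.2 and 1.3 hold. Let $f=f_N\in C^{\ell_0}(\mathbb R)$ be real and bounded in $C^{\ell_0}[-5,5]$, uniformly in $N$. Then $a_f$ and $\sigma_f^2$ are bounded, and for every $\xi\in\mathbb R$,*
$$\mathbb E\exp\Big\{\mathrm i\xi\Big(\operatorname{Tr}f(\mathcal H)-n\int f\,d\mu_\boxplus-a_f\Big)\Big\}-e^{-\xi^2\sigma_f^2/2}\longrightarrow0.\tag{1.6}$$
*In particular, if $\sigma_f^2\ge c>0$, then*
$$\frac{\operatorname{Tr}f(\mathcal H)-n\int f\,d\mu_\boxplus-a_f}{\sigma_f}\Rightarrow\mathcal N(0,1).$$
*Moreover, $\mathbb P(\|\mathcal H\|>L_N+\epsilon)\to0$ for every $\epsilon>0$. The convergence (1.6) also holds, in probability, for the conditional law given the data when the columns of each $Y_t$ are permuted independently and uniformly.*

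**Remark 1.5.** Write $g[z,w]=(g(z)-g(w))/(z-w)$. Lemma 2.3 shows that
$$e^{-\Gamma(z,w)}=F[z,w]^{k-1}\Big/\prod_t\omega_t[z,w].$$
Differentiation gives the mean and covariance kernels of [3, Theorem 1.11], after an affine change of variable. For analytic $f$, Stokes' formula turns (1.4) into the contour integrals of that theorem. For Schott's statistic, $f(x)=x^2$, we get $a_f=0$ and $\sigma_f^2=4\sum_{s\ne t}v_sv_t$. Case U includes $y\to\infty$, where [3] has a semicircle law but no CLT.

The next two corollaries give conditions on the population. In both, $\mathbf y_t$ is an invertible affine image (a linear image in Case K) of a vector $\mathbf x_t\in\mathbb R^{p_t}$ with mean zero and identity covariance, and $\log p=o(N)$.

**Corollary 1.6 (Independent components).** *Suppose that each $\mathbf x_t$ has independent coordinates $\xi$, and that $x^3\mathbb P(|\xi|>x)\to0$ as $x\to\infty$, uniformly over all coordinates and all $N$. Suppose that $\max_tp_t\le(1-c)N$ and, in Case K, that $y=O(1)$. Then Theorem 1.4 applies.*

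**Corollary 1.7 (Dependent components).** *In Case U, suppose that for all $t$, all unit vectors $\mathbf b$ and all symmetric matrices $W$,*
$$\mathbb E(\mathbf b^\top\mathbf x_t)^4\le C_*,\qquad \operatorname{Var}(\mathbf x_t^\top W\mathbf x_t)\le K_Np_t\|W\|^2,\qquad K_N=o(\sqrt N).$$
*There is $c_*=c_*(C_*)>0$ such that Theorem 1.4 applies whenever $\max_tp_t\le c_*N$. If $\max_tp_t=o(\sqrt N)$, the variance condition is automatic.*

**Proposition 1.8 (Sharpness).** *Let $\mathbf y$ consist of $k=\lfloor N/10\rfloor$ scalar blocks that are i.i.d. copies of a fixed variable $\xi$ with mean zero and variance one. If $x^3\mathbb P(|\xi|>x)\not\to0$, then (1.6) fails for some smooth $f$. If $\mathbb P(|\xi|>x)\asymp x^{-3}$, then $\mathbb E\Delta=O(\sqrt N)$. Thus convergence to zero in (1.5) cannot be weakened to boundedness.*

**Remark 1.9.** When $y\to\hat y<1$, the theorem of [3] also allows test functions of $H$ that are singular at $0$, such as the logarithm. Under the dimensional assumption of [3], so does ours; see the end of Section 4.

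We do not claim that (1.5) is necessary for every individual model. For example, if $k=2$ and one block is Gaussian, the law of the other block is irrelevant. We have not optimized $\ell_0$, and we do not rescale the statistic when $\sigma_f\to0$.

### 1.4. Proof strategy

The proof in [3] applies cumulant expansions to independent entries, and here there are none. We use instead that, under $\mathbf H_0$, the $P_t$ may be conjugated by independent uniform permutations without changing their joint law. The first order theory of permutation invariant matrices is developed in [1, 12]. We need the next order.

We attach three matrices $A_t,B_t,T_t$ to each block. A transposition changes them by an explicit perturbation of rank two, and the centered trace of the Green function is a linear combination of the $\operatorname{Tr}T_t$. We show that their diagonal entries have mean square at most of order $\varepsilon\approx(1+\gamma^2\Delta)/N$. The distribution-dependent terms in the trace turn out to be quadratic in $\varepsilon$. Their total size is $N\varepsilon^2$, which explains (1.5).

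Several ingredients come from earlier work.

- Random transpositions are the standard tool for combinatorial CLTs [5, 21]. Resolvent estimates by switching were developed for random regular graphs in [4].
- The centered matrices $u_t$ below are those of Haagerup's approach to the $R$-transform [10].
- The sum (1.3) is the form predicted by second order freeness [17].
- As in [3, 16], we conclude with a differential equation for the characteristic function.

### 1.5. Notations and conventions

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\eta=|\operatorname{Im}z|$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. Primes denote derivatives. Spectral parameters are nonreal and satisfy $|\operatorname{Re}z|\le L$, for an arbitrary fixed $L$.

The notation $X\lesssim Y$ means $|X|\le C(1+\eta^{-1})^{C'}Y$, where $C'$ is absolute and $C$ does not depend on $N$, $z$ or any index. For $z$-dependent quantities, $O(Y)$ has the same meaning. The block index $t$ is often omitted. We use the inequalities of Bennett, Hoeffding, Efron–Stein and Talagrand in their standard forms [6].

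### 1.6. Organization

Section 2 introduces the permutation model and the switching identities. Section 3 proves the first order estimates, and Section 4 proves Theorem 1.4. Appendices A–C prove the lemmas of these three sections. Appendix D proves the corollaries and Proposition 1.8.

## 2. Preliminaries

Put $\mathbf s_i=\mathbf e_i-\mathbf 1/N$ for $1\le i\le N$. Put $\mathbf s_0=0$ in Case U and $\mathbf s_0=\mathbf 1/\sqrt N$ in Case K. Then $\sum_{\alpha=0}^N\mathbf s_\alpha\mathbf s_\alpha^\top$ is the identity of $\mathbb V$. For an operator $X$ on $\mathbb V$, we define its entries by
$$X_{\alpha\beta}=\mathbf s_\alpha^\top X\mathbf s_\beta,\qquad 0\le\alpha,\beta\le N.$$
Products, traces and Hilbert–Schmidt norms are given by the usual formulas in these entries. The indices $i,j$ always run over $1,\dots,N$, and
$$\sum_jX_{\alpha j}=\sum_jX_{j\alpha}=0.\tag{2.1}$$
The bracket $\langle\cdot\rangle$ averages each free entry index over $1,\dots,N$.

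**Assumption 2.1 (Permutation model).** The $P_t$ are deterministic projections of ranks $p_t$ on $\mathbb V$, conjugated by independent uniform permutation matrices. They satisfy
$$\varepsilon:=\frac1N+\sum_t\langle Z_{t,ii}^2\rangle=o(N^{-1/2}),\qquad \vartheta:=\sum_t\Big\langle\max_{0\le\beta\le N}|Z_{t,i\beta}|^4\Big\rangle\le N^{-1/5}.$$
In Case K, also $y=O(1)$, $|\mathcal H_{00}|\le1$, $\max_t|Z_{t,00}|\to0$, and $\sum_tb_t'(z)Z_{t,00}\to0$ for every nonreal $z$.

None of these quantities depends on the permutations.

**Lemma 2.2.** *Under Assumptions 1.2 and 1.3, every subsequence has a further subsequence along which the realized projections almost surely satisfy the conditions of Assumption 2.1 for large $N$.*

Since permuting the columns of each $Y_t$ preserves the joint law, it suffices to prove Theorem 1.4 under Assumption 2.1. We adopt that assumption from now on.

**Lemma 2.3.** *The series (1.3) is analytic on $(\mathbb C\setminus\mathbb R)^2$, and $|\Gamma|\lesssim1$. It continues analytically in each variable across any real interval outside $\operatorname{supp}\mu_\boxplus$ on which $m\ne0$. Moreover,*
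$$e^{-\Gamma}=\prod_t(1+\kappa_t)\Big(1-\sum_t\frac{\kappa_t}{1+\kappa_t}\Big),\qquad F[z,w]=(1+\kappa_t)\,\omega_t[z,w]=\Big(1-\sum_s\frac{\kappa_s}{1+\kappa_s}\Big)^{-1}.\tag{2.2}$$
*The $k\times k$ matrix $\mathcal N(z,w)=(\kappa_s1_{s\ne t})_{t,s}$ satisfies $\|(I-\mathcal N(z,z))^{-1}\|_{\infty\to\infty}\le1+\eta^{-2}$.*

Let $G=(\mathcal H-z)^{-1}$ and $\mathcal L(z)=\operatorname{Tr}G-nm$. Define
$$U_t=Z_t+v_tb_t,\qquad V_t=\sum_{s\ne t}U_s,\qquad u_t=b_tZ_t,\qquad c_t=b_t'/b_t.$$
By (1.2), $\mathcal H-z=U_t+V_t+1/m$. Our three matrices are
$$A=m(U-UGU),\qquad B=m(V-VGV),\qquad T=mUGV.$$
We measure their entries by
$$r_{\alpha\beta}^2=|A_{\alpha\beta}|^2+|T_{\alpha\beta}|^2+|T_{\beta\alpha}|^2,\qquad \varrho_\alpha^2=\sum_{\beta=0}^Nr_{\alpha\beta}^2,\qquad R_{\alpha\beta}^2=|(I-G/m)_{\alpha\beta}|^2+\sum_tr_{t,\alpha\beta}^2.$$
Thus $r$ and $\varrho$ depend on $t$, and $R$ does not. Finally, let $\Xi=1+\max_\alpha\sum_t\|Z_t\mathbf s_\alpha\|^2$.

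**Lemma 2.4.** *With $\kappa=\kappa_t(z,z)$, we have the identities*
$$T=uB,\qquad A=u+uBu,\qquad UG=A-T,\qquad GV=B-T,\qquad I-G/m=A+B-T-T^\top,\tag{2.3}$$
$$\operatorname{Tr}A=\theta b\operatorname{Tr}T+\kappa\operatorname{Tr}B,\qquad \mathcal L=\sum_tc_t\operatorname{Tr}T_t.\tag{2.4}$$
*The norms of $A$, $B$, $T$ and $G/m$ are $\lesssim1$, and*
$$|B_{\alpha\beta}|\lesssim R_{\alpha\beta},\qquad \sum_\alpha\varrho_\alpha^2\lesssim Nv_t,\qquad \sum_t\varrho_{t,\alpha}^2\le\sum_\beta R_{\alpha\beta}^2\lesssim\Xi,\qquad \sum_tr_{t,00}\lesssim1.\tag{2.5}$$
*Always $\Xi\le N+1$. For every $a>0$ there is $C_a$ such that $\mathbb P(\Xi>C_a)\le N^{-a}$ for large $N$.*

The pathwise bounds below hold up to a fixed power of $\Xi$, which we suppress. This is harmless, because $\mathbb E\Xi^C=O(1)$ and $\mathbb E[\Xi^CX]\le C''\mathbb EX+N^{-10}$ whenever $0\le X\le N^C$. Every random majorant that we use has polynomial size after summation over $t$.

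Our control parameters are
$$\Lambda=\frac1N+\langle R_{ii}^2\rangle,\qquad \lambda=\mathbb E\Lambda,\qquad \Theta=N\sum_t\langle r_{t,ij}^4\rangle,\qquad \mathcal T=\sum_t|\mathbb E\operatorname{Tr}T_t|.$$
By (2.5), $\Lambda\lesssim1$ and $\Theta\lesssim1$.

**The switch.** Fix $t,i,j$. Let $\mathbf e=\mathbf e_i-\mathbf e_j$, so that $\tau=I-\mathbf e\mathbf e^\top$ is the transposition of $i$ and $j$. The switch replaces $Z_s$ by $\tau Z_s\tau$ for every $s\ne t$. It preserves the joint law. We write $X^\tau$ for the switched value of $X$, and we put
$$\tilde A=A^\tau,\qquad \tilde T=T^\tau\tau,\qquad \tilde B=\tau B^\tau\tau,\qquad \mathcal M=\begin{pmatrix}A&-T\\-T^\top&B\end{pmatrix}.$$
The matrix $\tilde{\mathcal M}$ is formed in the same way from $\tilde A,\tilde T,\tilde B$. Let
$$\mathsf A=\mathbf e^\top A\mathbf e,\quad \mathsf B=\mathbf e^\top B\mathbf e,\quad \mathsf T=\mathbf e^\top T\mathbf e,\qquad \hat r_\alpha=r_{\alpha i}+r_{\alpha j},\quad \hat R_\alpha=R_{\alpha i}+R_{\alpha j}.$$
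By (2.5), for fixed $i$ in the first bound and fixed $\alpha$ in the others,
$$\frac1N\sum_j\hat R_j^2\lesssim\Lambda,\qquad \frac1N\sum_{i,j}\hat R_\alpha^2\lesssim1,\qquad \frac1N\sum_{i,j}\hat r_\alpha^2\lesssim\varrho_\alpha^2.\tag{2.6}$$

**Lemma 2.5.** *The ratio $D=\det(\mathcal H^\tau-z)/\det(\mathcal H-z)$ equals $(1+\mathsf T)^2-\mathsf A\mathsf B$, and $|D|+|D|^{-1}\lesssim1$. With $E=\mathbf e\mathbf e^\top$,*
$$\begin{aligned}
D(\tilde A-A)&=\mathsf B\,AEA-(1+\mathsf T)(AET^\top+TEA)+\mathsf A\,TET^\top,\\
D(\tilde T-T)&=\mathsf B\,AET-(1+\mathsf T)(AEB+TET)+\mathsf A\,TEB,\\
D(\tilde B-B)&=\mathsf B\,T^\top ET-(1+\mathsf T)(T^\top EB+BET)+\mathsf A\,BEB.
\end{aligned}\tag{2.7}$$
*Consequently,*
$$\begin{gathered}
(\tilde A-A)_{\alpha\beta}\lesssim\hat r_\alpha\hat r_\beta,\qquad (\tilde T-T)_{\alpha\beta}\lesssim\hat r_\alpha\hat R_\beta,\\
(\tilde B-B)_{\alpha\beta}\lesssim\hat r_\alpha\hat R_\beta+\hat R_\alpha\hat r_\beta+(\hat r_i+\hat r_j)\hat R_\alpha\hat R_\beta.
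\end{gathered}\tag{2.8}$$

We also use the spectral gap of random transpositions [8]. For a function $X$ of a uniform permutation $\pi$, it gives
$$\operatorname{Var}X\le\frac N4\,\mathbb E\big\langle|X(\tau\pi)-X(\pi)|^2\big\rangle.\tag{2.9}$$
For a function of several independent permutations, the right side is summed over them.

**Lemma 2.6.** *We have $\mathbb E\Lambda^2\lesssim\lambda^2$ and*
$$\operatorname{Var}(\mathcal L/m)\lesssim N,\qquad \operatorname{Var}\operatorname{Tr}A_t\lesssim\gamma^4p_t,\qquad \operatorname{Var}\operatorname{Tr}T_t\lesssim\gamma^2p_t.$$

## 3. First order estimates

For an array $X$ indexed by $(t,i,j)$, let $\|X\|_*^2=N\sum_t\mathbb E\langle|X|^2\rangle$. Let $\mathfrak a,\mathfrak b,\mathfrak t$ be the sums of the absolute values of the entries of $A,B,T$ with both indices in $\{i,j\}$. Put
$$\zeta_1=\mathfrak t+\mathfrak a\mathfrak b,\qquad \zeta_2=\mathfrak t^2+\mathfrak a\mathfrak b.$$
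Then $|D-1|\lesssim\zeta_1$ and $\zeta_1^2\lesssim\zeta_2\lesssim\zeta_1$.

**Proposition 3.1.** *For large $N$ and all nonreal $z$ with $|z|\le L$,*
$$\lambda\lesssim\varepsilon,\qquad \|\zeta_1\|_*\lesssim1,\qquad \|\zeta_2\|_*\lesssim\sqrt N\varepsilon+N^{-1/40},\qquad \mathbb E|\mathcal L(z)|^2\lesssim1.$$

We first record the expansion that determines the mean. By (2.7), $|\tilde T_{ij}-T_{ij}|\lesssim\zeta_2$, and more precisely
$$\tilde T_{ij}-T_{ij}=(A_{ii}-A_{ij})(B_{jj}-B_{ij})+(T_{ii}-T_{ij})(T_{jj}-T_{ij})+O(\zeta_1\zeta_2).$$
When we average over $i,j$, the mixed products vanish by (2.1). Also $\operatorname{Tr}AB=\operatorname{Tr}(T+T^2)$ by (2.3). Therefore
$$N\langle\tilde T_{ij}-T_{ij}\rangle=S_t+\operatorname{tr}(T+T^2+TT^\top)+O\big(N\langle\zeta_1\zeta_2\rangle+\varrho_0/N\big),\tag{3.1}$$
where
$$S_t=N\langle A_{ii}\rangle\langle B_{ii}\rangle+N\langle T_{ii}\rangle^2.$$
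The term $\varrho_0/N$ accounts for entries with an index $0$. It vanishes in Case U. In Case K its sum over $t$ is $\lesssim N^{-1/2}$, because $k=O(N)$.

**Lemma 3.2.** *The following estimates hold:*
$$\|\zeta_1\|_*^2\lesssim1+N\lambda^2,\qquad \|\zeta_2\|_*^2\lesssim\mathbb E\Theta+N\lambda^2,\tag{3.2}$$
$$\mathcal T\lesssim1+N\lambda^2+\operatorname{Var}(\mathcal L/m)^{1/2}+\sqrt\lambda\,\mathcal T,\tag{3.3}$$
$$\mathbb E\Theta\lesssim\vartheta^{1/4}+\sqrt\lambda,\tag{3.4}$$
$$\lambda\lesssim\varepsilon+\lambda^2+(\mathcal T/N)^2+\lambda\sqrt{\mathbb E\Theta}.\tag{3.5}$$

*Proof of Proposition 3.1.* Let $K=C(1+\eta^{-1})^{C'}\ge1$ dominate the implicit constants in Lemmas 2.6 and 3.2. First suppose that $K\le N^{1/100}$.

If $\lambda\le N^{-1/4}$, then (3.3) gives $\mathcal T\le6K^2\sqrt N$, and (3.4) gives $\mathbb E\Theta\le2KN^{-1/20}$. The second and fourth terms on the right of (3.5) can then be absorbed into the left side. We obtain
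$$\lambda\le74K^5\varepsilon\le\tfrac12N^{-1/4}.$$
For fixed $N$, the function $\lambda$ is continuous and tends to $1/N$ as $\eta\to\infty$. Decreasing $\eta$ along vertical lines therefore proves $\lambda\lesssim\varepsilon$ and $\mathbb E\Theta\lesssim N^{-1/20}$ in the whole region $K\le N^{1/100}$.

Outside this region $N\lesssim1$, so all four assertions are trivial. The bounds on $\zeta_1$ and $\zeta_2$ now follow from (3.2).

Conjugating $Z_t$ alone has the same effect on $\mathcal L$ as the switch, and $\mathcal L^\tau-\mathcal L=-D'/D$. By Cauchy's formula, this is $\lesssim$ the average of $\zeta_1$ over the circle of radius $\eta/2$ about $z$. So (2.9) gives $\operatorname{Var}\mathcal L\lesssim1$. For bounded $z$, we have $|m|^{-1}+|b_t|^{-1}+|c_t|\lesssim1$ by (1.2) and Cauchy's formula. Thus (3.3) gives $\mathcal T\lesssim1$, and (2.4) gives $|\mathbb E\mathcal L|\lesssim1$. ∎

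## 4. Proof of Theorem 1.4

Choose $\ell_0$ so that the density of $\nu_f$ absorbs all the powers of $\eta^{-1}$ that occur below. Then $a_f$ and $\sigma_f^2$ are bounded, by Lemma 2.3. Put
$$\mathcal L_f=\operatorname{Tr}(\chi f)(\mathcal H)-n\int f\,d\mu_\boxplus=\int\mathcal L(z)\,\nu_f(dz),\qquad \Phi=e^{\mathrm i\xi\mathcal L_f},\qquad \mathbb E_\Phi X=\mathbb E[\Phi X].$$
We write $x_t\simeq x_t^*$ when $\sum_t|x_t-x_t^*|\to0$.

**Lemma 4.1.** *We have $\|\Phi^\tau-\Phi\|_*=O(1)$ and*
$$\Big\|\Phi^\tau-\Phi+2\mathrm i\xi\,\Phi\int\mathsf T'(w)\,\nu_f(dw)\Big\|_*\to0.$$

**Lemma 4.2.** *For fixed nonreal $z$ and $w$, the following hold.*

(a) $\mathbb E_\Phi\operatorname{tr}T_t(z)T_t(w)\simeq0$.

(b) $\sum_t\mathbb E|\operatorname{Tr}T_t(z)|^2=o(N)$.

(c) $\sum_t\mathbb E|S_t(z)|\to0$ *if* $\eta\ge1$.

(d) $\sum_tc_t(z)\,\mathbb E_\Phi\operatorname{tr}T_t(z)T_t(w)^\top-\partial_z\Gamma(z,w)\,\mathbb E\Phi\to0$.

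(e) $\sum_tc_t(z)\,\mathbb E_\Phi T_{t,00}(z)\to0$.

*Proof of Theorem 1.4.* Fix $z$ with $\eta\ge1$. Since $T^\tau_{ii}=\tilde T_{ij}$ and $\langle T_{ij}\rangle=0$, invariance under the switch gives
$$N\mathbb E_\Phi\langle T_{ii}\rangle=N\mathbb E\langle\tilde T_{ij}\Phi^\tau\rangle\simeq N\mathbb E_\Phi\langle\tilde T_{ij}-T_{ij}\rangle+N\mathbb E\langle T_{ij}(\Phi^\tau-\Phi)\rangle.$$
The total error is $\lesssim\|\zeta_2\|_*\|\Phi^\tau-\Phi\|_*$, which tends to zero. We apply (3.1) to the first term on the right and Lemma 4.1 to the second. By (2.1),
$$\langle T_{ij}(z)\mathsf T(w)\rangle=-\big\langle T_{ij}(z)\big(T_{ij}(w)+T_{ji}(w)\big)\big\rangle.$$
It follows that
$$N\mathbb E_\Phi\langle T_{ii}\rangle\simeq\mathbb E_\Phi\big[S_t+\operatorname{tr}(T+T^2+TT^\top)\big]+2\mathrm i\xi\int\partial_w\mathbb E_\Phi\operatorname{tr}\big(T(z)T(w)^\top+T(z)T(w)\big)\nu_f(dw).$$

Multiply by $c_t$ and sum over $t$. By (2.4) and Lemma 4.2(e), the left side becomes $\mathbb E_\Phi\mathcal L(z)+o(1)$. The term $\operatorname{tr}T$ contributes $\mathbb E_\Phi\mathcal L(z)/N$, which tends to zero.

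The sums over $t$ arising from Lemma 4.2(a) and (d) are analytic in $w$ and are $\lesssim1$ by (2.5). Hence their derivatives converge too, and dominated convergence applies to the integral. We obtain
$$\mathbb E_\Phi\mathcal L(z)-\Big(\frac12\frac d{dz}\Gamma(z,z)+2\mathrm i\xi\int\partial_z\partial_w\Gamma(z,w)\,\nu_f(dw)\Big)\mathbb E\Phi\longrightarrow0.\tag{4.1}$$

The left side of (4.1) is analytic in $z$, and it is $\lesssim1$ by Proposition 3.1. By Vitali's theorem, (4.1) holds for every nonreal $z$. Integrating against $\nu_f$, we find that $\phi(\xi)=\mathbb E\Phi$ satisfies
$$\phi'(\xi)=(\mathrm ia_f-\xi\sigma_f^2)\phi(\xi)+o(1).$$
The error is uniformly bounded for $\xi$ in compact sets. Solving this equation proves (1.6) with $\chi f$ in place of $f$.

To remove the cutoff, let $0<\epsilon<1$. Take a smooth $f_0$ with values in $[0,1]$ that equals $1$ for $|x|\le L_N+\epsilon/2$ and $0$ for $|x|\ge L_N+\epsilon$. By Lemma 2.3 and Stokes' formula, $a_{f_0}$ and $\sigma_{f_0}^2$ are integrals of derivatives over closed contours, so they vanish. Thus $n-\operatorname{Tr}f_0(\mathcal H)\to0$ in probability. This excludes eigenvalues with $|x|\ge L_N+\epsilon$. In particular, $\operatorname{Tr}f(\mathcal H)=\operatorname{Tr}(\chi f)(\mathcal H)$ with probability tending to one. ∎

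In the setting of Remark 1.9, $\mu_\boxplus$ has an atom of mass $1-y$ at $-y$, separated from the rest of the support by a fixed gap [3, Lemma 4.1]. So $m\ne0$ on an interval of fixed length immediately to the right of the atom. Apply the last argument to a cutoff that rises from $0$ to $1$ inside this interval. Since $\operatorname{rank}H\le p$, it shows that, with probability tending to one, $H$ has exactly $p$ nonzero eigenvalues and they stay away from $0$. A singularity of the test function at $0$ can therefore be cut off.

## Appendix A. Proofs of the lemmas in Section 2

### A.1. Proof of Lemma 2.2

Fix $t$. Let $x_1,x_2,\dots$ be i.i.d. copies of $\mathbf y_t$ in Case K, and of $(1,\mathbf y_t^\top)^\top$ in Case U. Let $d\le2p_t$ be their dimension, and let $M=N+\lceil N^{3/4}\rceil$. Let $Q$ and $Q^+$ be the projections onto the row spaces of $(x_1,\dots,x_N)$ and $(x_1,\dots,x_M)$. For these two matrices we use ordinary entries. Then $\Delta_t=\sum_i(Q_{ii}-d/N)^2$.

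The upper left $N\times N$ corner of $Q^+$ is a positive contraction whose range lies in that of $Q$. Hence it is at most $Q$, and
$$|Q_{1j}-Q^+_{1j}|^2\le Q_{11}-Q^+_{11}\qquad(j\le N).\tag{A.1}$$

*Step 1: the mean of $\Delta$.* By the same reasoning, replacing $x_j$ by zero does not decrease the other diagonal entries of $Q$. It does not increase the trace. So the diagonal changes by at most $2Q_{jj}$ in $\ell^1$, and $\Delta_t$ changes by at most $4Q_{jj}$. The Efron–Stein inequality gives $\operatorname{Var}\Delta_t\le16d$, whence $\operatorname{Var}(\gamma^2\Delta)\le32N$. Together with (1.5), this yields $\gamma^2\mathbb E\Delta=O(\sqrt N)$.

*Step 2: off-diagonal entries.* We have
$$1-Q_{11}=\min_{\mathbf b}\Big\{(1-\mathbf b^\top x_1)^2+\sum_{j=2}^N(\mathbf b^\top x_j)^2\Big\}.$$
Insert the minimizer for the sample of size $M$, for which $\mathbf b^\top x_j=Q^+_{1j}$. This gives
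$$\sum_{l=N+1}^M(Q^+_{1l})^2\le Q_{11}-Q^+_{11}.$$

Let $\rho=\max_{2\le l\le M}(Q^+_{1l})^2$, and let $l^*$ be a maximizer, with ties broken uniformly. Given $(\rho,Q^+_{11})$, the index $l^*$ is uniform on $\{2,\dots,M\}$. It exceeds $N$ with probability $\pi\asymp N^{-1/4}$, and on that event $\rho\le Q_{11}-Q^+_{11}$. Therefore
$$\pi\,\mathbb E\rho^2\le2\,\mathbb E\Delta_t/N+2\pi\,\mathbb E(Q^+_{11}-d/N)^2.$$
Since $\operatorname{rank}Q\le\operatorname{rank}Q^+\le d$, exchangeability gives
$$\mathbb E(Q_{11}-Q^+_{11})^2\le\mathbb E(Q_{11}-Q^+_{11})\le d\,(1/N-1/M).$$
Combining the last two bounds with (A.1), we get
$$\mathbb E\max_{2\le j\le N}Q_{1j}^4\le C\big(N^{-3/4}\mathbb E\Delta_t+N^{-5/4}p_t\big).$$

*Step 3: conclusion.* We have $Z_{t,ij}=\gamma\big(Q_{ij}-1_{i=j}\,d/N+O(N^{-1/2})\big)$. In Case K, also $\mathbb E\sum_t\sum_iZ_{t,i0}^2=O(1)$, by Assumption 1.3. Steps 1 and 2 now give $\mathbb E\vartheta=O(N^{-1/4})$.

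Next, $Z_{t,ii}-\gamma(h_{ti}-p_t/N)$ is zero in Case U. In Case K it equals $-2N^{-1/2}\mathbf e_i^\top Z_t\mathbf s_0+Z_{t,00}/N$. Hence $\varepsilon\le2\gamma^2\Delta/N+C/N$.

In Case K, the variables $Z_{t,00}=\gamma\delta_t$ are independent. By Chebyshev's inequality, the conditions on them hold in probability for each $z$. A diagonal argument gives a subsequence along which all conditions hold almost surely, for $z$ in a countable dense set. Finally, $\sum_t|\delta_t|\le2y+\sum_t\delta_t=O(1)$. So the functions $\sum_tb_t'Z_{t,00}$ are locally equicontinuous, and the convergence extends to every nonreal $z$. ∎

### A.2. Proof of Lemma 2.3

We have $b_t[z,w]=b_t(z)b_t(w)\,\omega_t[z,w]$. So (1.2) gives
$$F[z,w]=(1+\kappa_t)\,\omega_t[z,w]=1+\sum_s\kappa_s\,\omega_s[z,w].$$
This proves the second part of (2.2). It also shows that $I-\mathcal N$ maps the vector $(\omega_t[z,w])_t$ to the all-one vector.

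For $w=\bar z$, the matrix $\mathcal N$ is nonnegative, and $1\le\omega_t[z,\bar z]\le F[z,\bar z]\le1+\eta^{-2}$. Thus its spectral radius is less than one, and the row sums of $\sum_{\ell\ge0}\mathcal N^\ell$ are at most $1+\eta^{-2}$. The entries of $\mathcal N(z,z)$ have the same absolute values, which proves the last assertion.

The series (1.3) is $\sum_\ell\operatorname{Tr}\mathcal N^\ell/\ell=-\log\det(I-\mathcal N)$. The determinant of a rank one perturbation gives the first part of (2.2). In particular, $\Gamma(z,\bar z)\le\log F[z,\bar z]$. By Cauchy–Schwarz, the series at $(z,w)$ is absolutely dominated by $(\Gamma(z,\bar z)\Gamma(w,\bar w))^{1/2}$. This proves convergence, analyticity and the bound on $\Gamma$.

On an interval as in the statement, $F$ is real analytic. Since $0<\operatorname{Im}\omega_t\le\operatorname{Im}F$ on $\mathbb C^+$, the reflection principle continues $\omega_t$ and $b_t=(F-\omega_t)/v_t$ across it. The domination remains locally uniform, so $\Gamma$ continues as well. ∎

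### A.3. Proof of Lemma 2.4

Let $g=(Z-\omega)^{-1}=(U+1/m)^{-1}$. By (1.1), $U=bZ(Z-\omega)$. Hence $Ug=u$ and $g=m(I-u)$. The resolvent identity gives
$$G=g-gBg/m,\qquad GV=gB/m.\tag{A.2}$$
Together with $(U+V)G=I-G/m$, these prove (2.3). The first identity of (2.4) follows from $u^2=\theta bu+\kappa$.

Put $q=-vb=\omega+1/m$. Then $\theta q-q^2+v=-q/m$, so $U^2=(\theta-2q)U-q/m$. Since $T=mU-mUGU-UG$ and $\operatorname{Tr}U=-nq$,
$$\operatorname{Tr}T=q\mathcal L-\big(1+m(\theta-2q)\big)\operatorname{Tr}UG.$$
Differentiating the equation for $q$ gives $(1+m(\theta-2q))\,q'/q=m'/m$. Since $c_t=q_t'/q_t$, we obtain
$$c_t\operatorname{Tr}T_t=q_t'\mathcal L-\frac{m'}m\operatorname{Tr}U_tG.$$
Now sum over $t$, using $\sum_tq_t=z+1/m$ and $\sum_t\operatorname{Tr}U_tG=-\mathcal L/m$. This proves the second identity of (2.4).

We have $|b|,|m|\le1/\eta$ and $|1/m|\le|z|+1/\eta$. These bound $A$ and $G/m$, and then (2.3) bounds $T$ and $B$. The first two estimates in (2.5) follow from (2.3) and $\|Z_t\|_2^2=nv_t$.

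Let $\Sigma=I+\sum_tZ_t^2$. Since $(P_t-y_t)^2\le P_t+y_t$, we have
$$\Sigma\le3+\gamma\mathcal H\le3+|\mathcal H|,\qquad \|\Sigma^{1/2}G\Sigma^{1/2}\|\lesssim1,\qquad \sum_tU_tU_t^*\lesssim\Sigma.\tag{A.3}$$
By (2.3), $\varrho_\alpha\lesssim\|Z_t\mathbf s_\alpha\|+\|U_tG\mathbf s_\alpha\|$. The third estimate in (2.5) follows.

The fourth estimate concerns only Case K, where $y=O(1)$ and $H_{00}=O(1)$. There
$$r_{00}\lesssim y_t+\|P_t\mathbf s_0\|^2+\|P_tG\mathbf s_0\|^2,$$
and the sum of the right side over $t$ is $y+H_{00}+(G^*HG)_{00}\lesssim1$.

Finally, $\Xi\le1+\gamma^2k\le N+1$, and $\Xi\le3+\max_\alpha|\mathcal H_{\alpha\alpha}|$. The entry $\mathcal H_{ii}$ is a sum of independent variables bounded by one, with total variance at most $\varepsilon$. Its mean is $-\mathcal H_{00}/N$. Bennett's inequality gives $\mathbb P(|\mathcal H_{ii}|>1+2x)\le2\varepsilon^x$ for $x\ge1$. A union bound completes the proof. ∎

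### A.4. Proof of Lemma 2.5

Let $\mathcal U=U\oplus V$, $J=\binom II$ and $\tilde J=\binom I\tau$. Then $\mathcal H-z=1/m+J^\top\mathcal UJ$, and the same holds for $\mathcal H^\tau$ with $\tilde J$. Woodbury's identity gives
$$\mathcal M=m\,\mathcal U(I+mJJ^\top\mathcal U)^{-1},\qquad \tilde{\mathcal M}=m\,\mathcal U(I+m\tilde J\tilde J^\top\mathcal U)^{-1}.$$
Put $\mathcal E=JJ^\top-\tilde J\tilde J^\top=\begin{pmatrix}0&E\\E&0\end{pmatrix}$. Then $\tilde{\mathcal M}=\mathcal M+\mathcal M\mathcal E\tilde{\mathcal M}$ and $D=\det(I-\mathcal E\mathcal M)$. Inverting a $2\times2$ matrix gives $D=(1+\mathsf T)^2-\mathsf A\mathsf B$ and
$$\tilde{\mathcal M}-\mathcal M=\frac1D\,\mathcal M\begin{pmatrix}\mathsf BE&(1+\mathsf T)E\\(1+\mathsf T)E&\mathsf AE\end{pmatrix}\mathcal M.$$
This is (2.7). Clearly $|D|\lesssim1$, and the same bound holds for $1/D=D^\tau$. The estimates (2.8) are read off from (2.7). ∎

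### A.5. Proof of Lemma 2.6

Let $\nabla_s$ denote the increment when only $Z_s$ is conjugated by $\tau$, and let $G^{(s)}=G+\nabla_sG$. For any matrix $X$,
$$\|(\nabla_sZ_s)X\|_1\le C\big(\|\mathbf e^\top Z_sX\|+\|Z_s\mathbf e\|\,\|\mathbf e^\top X\|\big).$$
Since $N\langle\mathbf e\mathbf e^\top\rangle\le2I$, it follows that
$$N\big\langle\|(\nabla_sZ_s)X\|_1^2\big\rangle\lesssim\|X\|_2^2,\qquad N\sum_s\big\langle\|(\nabla_sZ_s)X\|_1^2\big\rangle\lesssim\|\Sigma^{1/2}X\|_2^2.\tag{A.4}$$
We have $\nabla_sG=-G^{(s)}(\nabla_sZ_s)G$ and $\|G^{(s)}\|\lesssim|m|$. So for $W=W_0+\sum_tU_tW_t$, the bounds (A.3) and (A.4) give
$$N\sum_s\big\langle|\operatorname{Tr}(\nabla_sG)W|^2\big\rangle\lesssim|m|^2\sum_{t=0}^k\|W_t\|_2^2.\tag{A.5}$$

With $W=I$, (2.9) gives the bound on $\operatorname{Var}(\mathcal L/m)$. The laws of $\operatorname{Tr}A_t$ and $\operatorname{Tr}T_t$ do not change if we condition on $Z_t$, because traces are invariant under simultaneous conjugation. So their bounds follow by taking $W_0=U_t^2$ and $W_0=U_t$. Here we use $\|U_t\|\lesssim\gamma$ and $\|U_t\|_2^2\lesssim\gamma^2p_t$.

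The variable $\Lambda$ is a convex quadratic function of the diagonal entries of $I-G/m$, $A_t$ and $T_t$, and $T_{ii}=A_{ii}-(GU)_{ii}$. The tangent line inequality gives
$$N(\nabla_s\Lambda)_-\le\Big|m^{-1}\operatorname{Tr}X_0\nabla_sG+\sum_t\operatorname{Tr}X_t\nabla_sA_t+\sum_t\operatorname{Tr}X_t^\circ\nabla_s(GU_t)\Big|.$$
Here the matrices $X_0,X_t,X_t^\circ$ are symmetric and do not depend on $s,i,j$. Their squared Hilbert–Schmidt norms sum to at most $CN\Lambda$.

The terms in which only $G$ is incremented are covered by (A.5). The other terms occur only for $t=s$. They are $\lesssim\|(\nabla_sZ_s)X_s\|_1+\|(\nabla_sZ_s)X_s^\circ\|_1$, so the first bound of (A.4) covers them. By symmetry, $\mathbb E|\nabla_s\Lambda|^2=2\,\mathbb E(\nabla_s\Lambda)_-^2$. Thus (2.9) gives $\operatorname{Var}\Lambda\lesssim\lambda/N\le\lambda^2$. ∎

## Appendix B. Proof of Lemma 3.2

We use (2.5), (2.6) and $\mathbb E\Lambda^2\lesssim\lambda^2$ throughout.

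### B.1. Proof of (3.2)

The basic averages are
$$\sum_t\langle r_{ij}^2\rangle\lesssim\frac1N,\qquad \sum_t\langle r_{ij}^4\rangle=\frac\Theta N,\qquad \sum_t\big\langle r_{ii}^2\hat R_j^2+r_{ij}^2R_{ii}^2\big\rangle\lesssim\Lambda^2.\tag{B.1}$$
Up to exchanging $i$ and $j$, they cover every term of $\zeta_1$ and $\zeta_2$ except those coming from $T_{ii}$, $A_{ii}B_{ii}$ and $A_{ij}B_{ij}$.

The first two of these have the same laws as $\tilde T_{ij}$ and $\tilde A_{ii}\tilde B_{jj}$. By (2.8),
$$|\tilde T_{ij}|\lesssim r_{ij}+r_{ii}\hat R_j,\qquad |\tilde A_{ii}\tilde B_{jj}|\lesssim r_{ij}^2+r_{ii}\hat R_j,$$
so (B.1) applies to them too.

For the third, rename the indices and consider $A_{\alpha i}B_{\alpha i}$. The terms with $\alpha=i$ contribute $\lesssim\Lambda/N$ to $\sum_t\langle|A_{\alpha i}B_{\alpha i}|^2\rangle$. If $\alpha\notin\{i,j\}$, the switched value satisfies
$$|\tilde A_{\alpha i}\tilde B_{\alpha j}|\lesssim r_{\alpha i}(R_{\alpha j}+\hat R_j)+r_{\alpha j}\hat R_i.$$
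After squaring, summing over $t$ and averaging over $\alpha,i,j$, this is $\lesssim\Lambda/N\le\Lambda^2$. Since $\Theta\lesssim1$, both bounds follow. ∎

### B.2. Proof of (3.3)

We have $B_t-T_t=\sum_{s\ne t}GU_s$. By (2.3) and (2.4),
$$\operatorname{Tr}B_t-\sum_{s\ne t}\kappa_s\operatorname{Tr}B_s=\operatorname{Tr}T_t+\sum_{s\ne t}(\theta_sb_s-1)\operatorname{Tr}T_s.$$
Take expectations and invert by Lemma 2.3. Since $\sum_t|\kappa_t|\lesssim1$, this gives
$$\max_t|\mathbb E\operatorname{Tr}B_t|+\sum_t|\mathbb E\operatorname{Tr}A_t|+|\mathbb E\mathcal L/m|\lesssim\mathcal T.\tag{B.2}$$

By switching, $\mathbb E\operatorname{Tr}T=\mathbb ET_{00}+N\mathbb E\langle\tilde T_{ij}-T_{ij}\rangle$. Hence (3.1) and (3.2) yield
$$\mathcal T\lesssim1+N\lambda^2+\mathcal T/N+\sum_t|\mathbb ES_t|.$$
Since $|\operatorname{Tr}A|=|\operatorname{Tr}uBu|\lesssim Nv_t$, we have
$$S_t=N^{-1}\big(\operatorname{Tr}A\operatorname{Tr}B+(\operatorname{Tr}T)^2\big)+O(r_{00}+v_t).$$

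Split each expected product into the product of the means and a covariance. The products of the means contribute $\lesssim\sqrt\lambda\,\mathcal T$, by (B.2) and $|\operatorname{tr}B|+|\operatorname{tr}T|\lesssim\sqrt\Lambda$.

Put $\mathcal V=\operatorname{Var}(\mathcal L/m)$. By (2.3) and Lemma 2.6, $\operatorname{Var}\operatorname{Tr}B_t\lesssim\mathcal V+\gamma^2p_t$. So the covariances contribute
$$\lesssim\frac1N\sum_t\Big(\gamma^2\sqrt{p_t}\,\big(\sqrt{\mathcal V}+\gamma\sqrt{p_t}\big)+\gamma^2p_t\Big)\lesssim1+\sqrt{\mathcal V}.\qquad∎$$

### B.3. Proof of (3.4)

Index the second half of $\mathcal M$ by $\bar0,\dots,\bar N$. Let $\nu$ range over both halves, and set $\hat R_{\bar\beta}=\hat R_\beta$. Fix $t$ and $1\le\alpha\le N$, and put
$$x_\nu=\mathcal M_{\alpha\nu},\qquad \psi_\nu=\overline{x_\nu}\,|x_\nu|^2,\qquad \Psi_\beta=\sum_\nu\mathcal M_{\bar\beta\nu}\psi_\nu,\qquad d_\alpha=\max_\beta|Z_{t,\alpha\beta}|.$$
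Then $\sum_\nu|\psi_\nu|\lesssim\varrho_\alpha^2$. By (2.3), $x_\nu=u_{\alpha\nu}-\sum_\beta u_{\alpha\beta}\mathcal M_{\bar\beta\nu}$, with the convention $u_{\alpha\bar\beta}=0$. Therefore
$$\sum_\nu|x_\nu|^4=-\sum_iu_{\alpha i}\Psi_i+O(d_\alpha\varrho_\alpha^2).$$

The switch fixes $u$ and turns $\Psi_i$ into $\tilde\Psi_j$, the same quantity formed from $\tilde{\mathcal M}$. Also $\sum_j\Psi_j=0$. Hence
$$\mathbb E\sum_iu_{\alpha i}\Psi_i=\mathbb E\,\frac1N\sum_{i,j}u_{\alpha i}(\tilde\Psi_j-\Psi_j).$$
By (2.8),
$$(\tilde{\mathcal M}-\mathcal M)_{\bar j\nu}\lesssim\hat R_j\hat R_\nu,\qquad \tilde{\mathcal M}_{\bar j\nu}\lesssim\hat R_\nu,\qquad \tilde\psi_\nu-\psi_\nu\lesssim|x_\nu|^2\hat r_\alpha\hat R_\nu+(\hat r_\alpha\hat R_\nu)^3.$$
It follows that
$$|\tilde\Psi_j-\Psi_j|\lesssim\hat R_j\sum_\nu\hat R_\nu|\psi_\nu|+\sum_\nu|x_\nu|^2\hat R_\nu^2+\hat r_\alpha^2.$$

For the first term, Cauchy–Schwarz and (2.6) give $N^{-1}\sum_{i,j}|u_{\alpha i}|\hat R_j\hat R_\nu\lesssim\sqrt\Lambda$. For the other two, use $|u_{\alpha i}|\lesssim d_\alpha$ and (2.6). We obtain
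$$\mathbb E\sum_\nu|x_\nu|^4\lesssim\mathbb E\big[\varrho_\alpha^2(d_\alpha+\sqrt\Lambda)\big].$$
Now sum over $t$ and average over $\alpha$. The result follows, because $\sum_t\varrho_{t,\alpha}^2\lesssim1$ and $\langle\max_td_{t,\alpha}\rangle\le\vartheta^{1/4}$. ∎

### B.4. Proof of (3.5)

By (3.2), the entries $T_{t,ii}$ contribute $\lesssim N^{-1}+\lambda^2$ to $\lambda$. By (B.2) and Lemma 2.6,
$$\mathbb E|\langle X_{ii}\rangle|^2\lesssim N^{-1}+(\mathcal T/N)^2\qquad\text{for }X\in\{B_t,\ T_t,\ I-G/m\}.\tag{B.3}$$
Let $\mathbb E_t$ and $\operatorname{Var}_t$ denote the mean and variance given $Z_t$ and the orbit of $(Z_s)_{s\ne t}$ under simultaneous permutations. Under this conditional law, the tuple is a uniform conjugate of a fixed one.

*The conditional variance of $A_{\alpha\alpha}$.* Fix $\alpha$ and put
$$X_i=|B_{ii}||A_{\alpha i}|^2+|A_{\alpha i}T_{\alpha i}|+|A_{ii}||T_{\alpha i}|^2,\qquad X_{ij}=r_{\alpha i}r_{\alpha j}+\hat R_jr_{\alpha i}^2+\hat R_ir_{\alpha j}^2.$$
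The first line of (2.7) gives $|\tilde A_{\alpha\alpha}-A_{\alpha\alpha}|\lesssim X_i+X_j+X_{ij}$. By (2.8),
$$\tilde A_{\alpha i}\lesssim r_{\alpha i}+r_{\alpha j}\hat R_i,\qquad \tilde T_{\alpha j}\lesssim r_{\alpha j}+r_{\alpha i}\hat R_j,\qquad \tilde A_{ii}\lesssim\hat R_i,\qquad \tilde B_{jj}\lesssim\hat R_j.$$
Hence
$$X_i^\tau=|\tilde B_{jj}||\tilde A_{\alpha i}|^2+|\tilde A_{\alpha i}\tilde T_{\alpha j}|+|\tilde A_{ii}||\tilde T_{\alpha j}|^2\lesssim X_{ij}.$$
Since $X_i^\tau$ has the law of $X_i$, (2.9) gives
$$\mathbb E\operatorname{Var}_tA_{\alpha\alpha}\lesssim\mathbb E\frac1N\sum_{i,j}X_{ij}^2\lesssim\mathbb E\Big[\frac{\varrho_\alpha^4}N+\Lambda\sum_ir_{\alpha i}^4\Big].$$
Summed over $t$ and averaged over $\alpha$, this is $\lesssim N^{-1}+\mathbb E\Lambda\Theta\lesssim N^{-1}+\lambda\sqrt{\mathbb E\Theta}$.

*The conditional mean of $A_{\alpha\alpha}$.* We have $A=u+uT^\top$. Switching and (2.1) give
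$$\mathbb E_tA_{\alpha\alpha}=u_{\alpha\alpha}+O(|u_{\alpha0}|)+\mathbb E_t\Omega_\alpha,\qquad \Omega_\alpha=\frac1N\sum_{i,j}u_{\alpha i}(\tilde T-T)_{\alpha j}.$$
The first two terms contribute $\lesssim\varepsilon$ to $\sum_t\mathbb E\langle|\mathbb E_tA_{\alpha\alpha}|^2\rangle$. By (2.7),
$$(\tilde T-T)_{\alpha j}=(A_{\alpha i}-A_{\alpha j})B_{jj}+(T_{\alpha i}-T_{\alpha j})T_{jj}+O\big(\hat r_\alpha R_{ij}+\hat r_\alpha\hat R_j(\hat R_i+\hat R_j)\big).$$
The terms $A_{\alpha j}B_{jj}$ and $T_{\alpha j}T_{jj}$ drop out of $\Omega_\alpha$, because $\sum_iu_{\alpha i}=0$. Applying Cauchy–Schwarz to the rest, we get
$$|\Omega_\alpha|^2\lesssim\varrho_\alpha^2\Big(|\langle B_{jj}\rangle|^2+|\langle T_{jj}\rangle|^2+\frac1N\Big)+\frac\Lambda N\sum_{i,j}\hat r_\alpha^2(\hat R_i+\hat R_j)^2.$$
Now use $\langle\varrho_\alpha^2\rangle\lesssim v_t$, $\sum_t\sum_\alpha\hat r_\alpha^2\lesssim1$ and (B.3). They give
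$$\sum_t\mathbb E\langle|\Omega_\alpha|^2\rangle\lesssim N^{-1}+(\mathcal T/N)^2+\lambda^2.$$
Thus $\sum_t\mathbb E\langle r_{t,ii}^2\rangle$ is bounded by the right side of (3.5).

*The diagonal of $G$.* Let $\varphi_i=(I-G/m)_{ii}=A_{ii}+B_{ii}-2T_{ii}$. Conjugating $Z_t$ alone by $\tau$ turns $\varphi_i$ into $\tilde A_{jj}+\tilde B_{ii}-2\tilde T_{ji}$. By (2.8), the change is $\lesssim\hat r_i+\hat r_j$. Conjugating all the $Z_t$ turns $\varphi_i$ into $\varphi_j$.

Conjugate each block by $\tau$ or not, according to independent fair coins, and apply the Efron–Stein inequality to the coins. This gives
$$\mathbb E|\varphi_i-\varphi_j|^2\lesssim\sum_t\mathbb E(\hat r_i+\hat r_j)^2.$$
Finally, $\langle|\varphi_i|^2\rangle=|\langle\varphi_i\rangle|^2+\frac12\langle|\varphi_i-\varphi_j|^2\rangle$. So (B.3) and the bound on $\sum_t\mathbb E\langle r_{t,ii}^2\rangle$ complete the proof. ∎

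## Appendix C. Proofs of the lemmas in Section 4

### C.1. Proof of Lemma 4.1

Let $X=\mathcal L_f^\tau-\mathcal L_f=-\int(D'/D)\,d\nu_f$, which is real. We have $|D-1|^2+|D-1-2\mathsf T|\lesssim\zeta_2$. By Cauchy's formula, both $|D'/D|^2$ and $|D'/D-2\mathsf T'|$ at $w$ are $\lesssim$ the average of $\zeta_2$ over the circle of radius $|\operatorname{Im}w|/2$ about $w$. Proposition 3.1 and Minkowski's inequality give
$$\|X^2\|_*\to0,\qquad \Big\|X+2\int\mathsf T'\,d\nu_f\Big\|_*\to0,\qquad \Big\|\int\mathsf T'\,d\nu_f\Big\|_*=O(1).$$
It remains to use $|\Phi^\tau-\Phi-\mathrm i\xi X\Phi|\le\xi^2X^2/2$. ∎

### C.2. Proof of Lemma 4.2

Subscripts $1$ and $2$ refer to $z$ and $w$. In (a), the symbols $r,\varrho,R$ denote the sums of their values at the two points.

*(a)* The entry $(T_1T_2)_{00}$ contributes $O(1/N)$ in total. The switch turns $(T_1T_2)_{ii}$ into $(\tilde T_1\tau\tilde T_2)_{ij}$.

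By (2.8), row $i$ of $\tilde T_1\tau-T_1$ has norm $\lesssim\hat r_i$, and column $j$ of $\tilde T_2-T_2$ has norm $\lesssim(\varrho_i+\varrho_j)\hat R_j$. Hence
$$\sum_t\big|(\tilde T_1\tau\tilde T_2-T_1T_2)_{ij}\big|\lesssim\sum_t(\varrho_i+\varrho_j)(\hat r_i+\varrho_i\hat R_j)\lesssim\hat R_i+\hat R_j.$$
The expected average of the right side is $O(\sqrt\varepsilon)$. Finally, by (2.1),
$$\sum_t\big|\mathbb E\langle(T_1T_2)_{ij}\Phi^\tau\rangle\big|\le N^{-1}\|(T_1T_2)_{ij}\|_*\,\|\Phi^\tau-\Phi\|_*=O(1/N).$$

*(b)* By switching,
$$N\mathbb E|\langle T_{ii}\rangle|^2=N\mathbb E\big\langle\tilde T_{ij}\overline{\tilde T_{ji}}\big\rangle\simeq\mathbb E\operatorname{tr}T(z)T(\bar z).$$
The total error is $\lesssim\|\zeta_1\|_*\|\zeta_2\|_*+N^{-1/2}$. Now apply (a) with $\xi=0$, and use $\sum_tr_{t,00}\lesssim1$.

*(c)* For $\eta\ge1$ we have $|\kappa_t|\le1/4$. Taking the trace in the last identity of (2.3) and using (2.4), we get
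$$|\operatorname{Tr}B|\lesssim|\mathcal L|+|\operatorname{Tr}T|,\qquad |\operatorname{Tr}A|\lesssim\gamma|\operatorname{Tr}T|+v_t|\mathcal L|.$$
Therefore
$$N|S_t|\lesssim|\operatorname{Tr}T|^2+\gamma|\operatorname{Tr}T|(1+|\mathcal L|)+(v_t+r_{00})(1+|\mathcal L|)^2.$$
The expectations sum to $o(N)$, by (b), Proposition 3.1 and $\gamma^2k\le N$.

*(d)* The expression in (d) is analytic and locally bounded, uniformly in $N$. By Vitali's theorem, we may assume that $z\ne w$ and $|\operatorname{Im}z|,|\operatorname{Im}w|\ge1$. Then $\kappa=\kappa_t(z,w)$ satisfies $|\kappa|\le1/4$.

Multiply $G_1-G_2=(z-w)G_1G_2$ by $g_1^{-1}$ on the left and by $g_2^{-1}$ on the right, and insert (A.2). This gives
$$B_1(I-u_1)(I-u_2)B_2=(\omega_t[z,w]-1)I+\mathcal R,\tag{C.1}$$
where $\mathcal R$ is a linear combination of $B_1$, $B_1Z$, $B_2$ and $ZB_2$ with bounded deterministic coefficients. By (1.1),
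$$(I-u_1)(I-u_2)=1+\kappa+(\theta b_1b_2-b_1-b_2)Z.$$

By (b), $\gamma\,\mathbb E|\operatorname{tr}T|\simeq0$. By Proposition 3.1, $v_t\mathbb E|\operatorname{tr}B|\simeq0$. So (1.1) shows that $\gamma\,\mathbb E|\operatorname{tr}Z\mathcal R|+v_t\mathbb E|\operatorname{tr}\mathcal R|\simeq0$.

Multiply (C.1) by $\gamma Z$ and apply $\mathbb E_\Phi\operatorname{tr}$. Since $\operatorname{tr}Z=0$ and $ZB_1ZB_2=T_1T_2/(b_1b_2)$, part (a) gives
$$\gamma\,\mathbb E_\Phi\operatorname{tr}ZB_1B_2\simeq0.$$
Next multiply (C.1) by $v_t$ and apply $\mathbb E_\Phi\operatorname{tr}$. By transposition, $\operatorname{tr}B_1ZB_2=\operatorname{tr}ZB_1B_2$, so
$$v_t(1+\kappa)\,\mathbb E_\Phi\operatorname{tr}B_1B_2\simeq v_t(\omega_t[z,w]-1)\,\mathbb E\Phi.$$
Now $\operatorname{tr}T_1T_2^\top=b_1b_2\operatorname{tr}(\theta Z+v_t)B_1B_2$ and $|\theta|\le\gamma$. Hence
$$\mathbb E_\Phi\operatorname{tr}T_1T_2^\top\simeq\frac{\kappa_t}{1+\kappa_t}(\omega_t[z,w]-1)\,\mathbb E\Phi=\kappa_t\frac{\partial\Gamma}{\partial\kappa_t}\,\mathbb E\Phi,$$
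where the equality follows from (2.2). Since $\partial_z\kappa_t=c_t(z)\kappa_t$, summing against $c_t(z)$ proves (d).

*(e)* Only Case K needs a proof. We have $T_{00}=b_tZ_{t,00}B_{00}+\sum_iu_{0i}B_{i0}$. By (2.3), $B_{t,00}=(I-G/m)_{00}+O(r_{t,00})$. So the first term contributes
$$\lesssim\Big|\sum_tb_t'Z_{t,00}\Big|+\max_t|Z_{t,00}|\longrightarrow0.$$
For the second term, switching and (2.1) give
$$\mathbb E_\Phi\sum_iu_{0i}B_{i0}=\frac1N\sum_{i,j}\mathbb E\,u_{0i}\big[(\tilde B-B)_{j0}\Phi^\tau+B_{j0}(\Phi^\tau-\Phi)\big].$$
We have $\sum_t\sum_i|u_{t,0i}|^2\lesssim1$. By (2.8), $\sum_t|(\tilde B-B)_{j0}|^2\lesssim\hat R_j^2\hat R_0^2$. Cauchy–Schwarz and (2.6) show that the absolute values sum over $t$ to $\lesssim\sqrt\lambda+N^{-1/2}\|\Phi^\tau-\Phi\|_*$, which tends to zero. ∎

## Appendix D. Proofs of Corollaries 1.6 and 1.7 and Proposition 1.8

### D.1. Proof of Corollary 1.6

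We may take $\mathbf y_t=\mathbf x_t$. Let $x\in\mathbb R^N$ be a row of $Y_t$. All the estimates below are uniform over rows.

*A lower tail bound.* Let $Q$ be a fixed projection of rank at least $cN$. We claim that
$$\mathbb P(\|Qx\|^2\le cN/16)\le Ce^{-c'N}.\tag{D.1}$$
Let $x^*$ be the difference of two independent copies of $x$. Choose $M$ such that $\mathbb E[(x_j^*)^2;|x_j^*|\le M]\ge1$. By Hoeffding's inequality, outside an exponentially small event,
$$\sum_j(\mathbf e_j^\top Q\mathbf e_j)(x_j^*)^21_{|x_j^*|\le M}\ge cN/2.$$
Condition on all the $|x_j^*|$ and on the signs of those that exceed $M$. Then $\|Qx^*\|$ is a convex $M$-Lipschitz function of the remaining signs, and its second moment is at least the displayed sum. Talagrand's inequality makes $\mathbb P(\|Qx^*\|\le\sqrt{cN}/2)$ exponentially small. This probability dominates the square of the one in (D.1), which proves the claim.

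Apply (D.1) with $Q$ the projection onto the orthogonal complement in $\mathbb V$ of the other rows of the block. Since $\log p=o(N)$, Assumption 1.2 follows.

*The leverage scores.* For $\|\mathbf b\|\le1$, the Fuk–Nagaev inequality [19, Lemma 2.3] gives
$$\mathbb P(|\mathbf b^\top x|\ge s)\le\sum_j\mathbb P(|b_jx_j|\ge s/2)+8e^2s^{-4}=o(s^{-3}).$$
Hence $\mathbb E\min\{(\mathbf b^\top x)^4/N^2,1\}=o(N^{-3/2})$.

For a unit vector $\mathbf a$, deleting the row $x$ lowers $\mathbf a^\top P_t\mathbf a$ by $(\mathbf a^\top Qx)^2/\|Qx\|^2\le1$. The Efron–Stein inequality over the rows, together with (D.1), gives
$$\operatorname{Var}(\mathbf a^\top P_t\mathbf a)=p_t\cdot o(N^{-3/2}).\tag{D.2}$$
By exchangeability and (D.1), $\mathbb Eh_{ti}=N^{-1}\mathbb E\operatorname{rank}P_t=(p_t/N)(1+O(e^{-c'N}))$. Thus $\mathbb E\Delta=o(p/\sqrt N)$, which implies (1.5).

*Case K.* By (D.2), $\sum_t\operatorname{Var}\delta_t\to0$. Let $Q_l$ project onto the orthogonal complement of the first $l$ rows, let $x$ be the next row, and put $X_l=\|Q_l\mathbf s_0\|^2$. Then
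$$X_l-X_{l+1}=(\mathbf s_0^\top Q_lx)^2/\|Q_lx\|^2.$$
Given $Q_l$, the numerator has mean $X_l$, and it is uniformly integrable by the tail bound above. Also $\|Q_lx\|^2/(N-l)\to1$ in probability. Indeed, the diagonal part obeys the weak law of large numbers, and the off-diagonal part has variance at most $2N$. With (D.1), we obtain
$$\mathbb EX_{l+1}=\Big(1-\frac1{N-l}\Big)\mathbb EX_l+o(1/N).$$
So $\mathbb EX_{p_t}=1-y_t+o(y_t)$. Therefore $\sum_t|\mathbb E\delta_t|\to0$. ∎

### D.2. Proof of Corollary 1.7

Take $\mathbf y_t=\mathbf x_t$, use the notation of Section A.1, and let $S=\sum_{i=3}^Nx_ix_i^\top$. Oliveira's theorem [18, Theorem 3.1] gives, with probability at least $1-\delta$,
$$\frac{\lambda_{\min}(S)}{N-2}\ge1-C(C_*)\sqrt{\frac{d+2\log(2/\delta)}{N-2}}.$$
For small $c_*$, it follows that $S\ge N/2$ outside an event of probability $2e^{-cN}$. This proves Assumption 1.2.

Let $X=(x_a^\top S^{-1}x_b)_{a,b\le2}$. The upper left $2\times2$ corner of $Q$ is $I-(I+X)^{-1}$. Hence
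$$|Q_{11}-Q_{22}|=|X_{11}-X_{22}|/\det(I+X)\le|X_{11}-X_{22}|.$$
Given $S\ge N/2$, the variables $X_{11}$ and $X_{22}$ are i.i.d. with variance at most $C(1+K_Np_t)/N^2$. When the rank is full, $\Delta_t=(2N)^{-1}\sum_{i,j}(Q_{ii}-Q_{jj})^2$. Therefore
$$\gamma^2\mathbb E\Delta\le C(1+K_N)=o(\sqrt N).$$
The last assertion of the corollary follows from $\mathbb E\|\mathbf x_t\|^4\le C_*p_t^2$. ∎

### D.3. Proof of Proposition 1.8

Suppose that (1.6) holds for all smooth $f$. The argument at the end of Section 4 then gives $\|H\|\le(1+\sqrt y)^2+o(1)<1.8$ with probability tending to one.

Along a subsequence, $\mathbb P(|\xi|>10\sqrt N)\ge cN^{-3/2}$. Say that a row $x$ has a spike at $i$ if $|x_i|>10\sqrt N$ and $\sum_{j\ne i}x_j^2\le2N$. By Markov's inequality, this has probability at least $cN^{-3/2}/2$. For large $N$ it forces $h_{ti}\ge0.95$, in either case of Definition 1.1.

A row has at most one spike, and its position is uniform. With probability tending to one, at least $c'\sqrt N$ rows have spikes. By the birthday bound, two of them share a position $i$ with probability bounded away from zero. On that event $\|H\|\ge\mathbf e_i^\top H\mathbf e_i\ge1.9$, which is a contradiction.

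Finally, if $\mathbb P(|\xi|>x)=O(x^{-3})$, the proof of (D.2) applies with $O$ in place of $o$. It gives $\mathbb E\Delta=O(\sqrt N)$. ∎
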